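# The iteration complexity of regularized monotonic regression on integer data

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed Monotonic Regression (SMR) adds a quadratic penalty on adjacent differences to isotonic least squares. The Smoothed Pool-Adjacent-Violators (SPAV) algorithm of Burdakov and Sysoev solves it in fewer than $n$ iterations, where $n$ is the number of observations. We study how far this bound can be improved for unit weights, a common integer penalty parameter $\mu$, and integer data. For large $n$ and $\mu\ge n$, we construct data with only $\log_2\mu+O(1)$ bits per observation that force $\Omega(\sqrt n)$ expected iterations. This applies to every deterministic or randomized active-set method that accesses the data only through the slacks and multipliers of its subproblems, known to a fixed relative accuracy. If $\mu\ge n^{1+\eta}$ for a fixed $\eta>0$, we prove a matching upper bound. For $B$-bit data at least that long, both SPAV and the best such method then take $\Theta(\min\{n,\sqrt n+B/\log\mu\})$ iterations in the worst case. In particular, in this range of $\mu$, the known $O(n^2)$ operation count of SPAV improves to a tight $O(n^{3/2})$ for data with $O(\log\mu)$ bits.

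**Keywords:** Monotonic regression, regularization, active-set method, lower bound, integer data, worst-case complexity.

## 1 Introduction

Monotonic regression fits a non-decreasing sequence to observations $a_1,\dots,a_n$. It is solved in $O(n)$ operations by pooling adjacent violators, which is a dual active-set method [2]. To smooth the fit, Burdakov and Sysoev [5, 13] introduced the *smoothed monotonic regression* (SMR) problem. With unit weights and a common penalty parameter, it reads

$$\min_{x\in R^n}\ \sum_{i=1}^n(x_i-a_i)^2+\mu\sum_{i=1}^{n-1}(x_i-x_{i+1})^2,\qquad\text{s.t.}\quad x_i\le x_{i+1},\ \forall i\in[1,n-1].\tag{1}$$

Here $[i,j]=\{i,\dots,j\}$. Throughout, $n\ge2$ and $\mu$ is a positive integer. Large values of $\mu$ are natural: the penalty used in [5] is inversely proportional to the squared spacing of the explanatory variable, so $\mu$ is of order $n^2$ on a uniform grid in the unit interval.

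The *smoothed pool-adjacent-violators* (SPAV) algorithm solves (1) in at most $n-1$ iterations and $O(n^2)$ arithmetic operations [5, 13]. We know of no better worst-case bound for it. In the experiments of [5], however, at most five iterations were reported. It is natural to ask whether SPAV, or a method with a better rule for choosing active sets, admits a polylogarithmic bound on data of moderate length.

Lower bounds for arbitrary rules have been studied through unique sink orientations. The nearly quadratic bound of Schurr and Szabó [12] concerns abstract orientations. For those arising from linear complementarity problems, a logarithmic bound [8] was improved to a linear one, for deterministic methods, by Borzechowski and Weber [3]. Their adversary adds to the data a perturbation on a new, smaller scale for each query. We use this idea and claim no novelty for a linear bound on unrestricted data. Used directly, though, it spends additional bits of every observation's length on the iterations it forces, and so it says little about data with $O(\log n)$ bits. Mesh-dependent iteration counts for one particular active-set method on obstacle problems are analyzed in [9].

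We show that, for large $n$ and $\mu\ge n$, integer data of size $O(\mu)$ already force $\Omega(\sqrt n)$ iterations. This holds for all methods that see only the signs, or the rounded values, of the slacks and multipliers. The reason is that the smoothing term does arithmetic. A run of $O(r)$ small integers can prescribe a multiplier to $r$ digits in base $\mu$, so $n$ observations can hold about $\sqrt n$ multipliers with about $\sqrt n$ digits each.

We also prove the converse, namely that integer data cannot create more scales than this. It follows that, if $\mu\ge n^{1+\eta}$, the SPAV algorithm solves every instance with $B$-bit integer data in $O(\sqrt n+B/\log\mu)$ iterations. In this range, and for data long enough to hold our construction, it is optimal up to a constant factor among the methods described above.

Section 2 defines the class of methods and collects some matrix estimates. The lower bound is proved in section 3. In section 4, we prove the upper bound and treat smaller penalties. Section 5 discusses the scope of the results.

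## 2 Active-set methods

For $S\subseteq[1,n-1]$, consider the subproblem of minimizing the objective of (1) subject to $x_i=x_{i+1}$, $i\in S$. Let $x(S)$ be its solution. Let $\lambda_i(S)$ be the multiplier of the term $x_i-x_{i+1}$ in the Lagrangian, with $\lambda_i(S)=0$ for $i\notin S$. We combine slacks and multipliers into one vector,

$$z_i(S)=\mu\,(x_{i+1}(S)-x_i(S))-\lambda_i(S)/2,\qquad i\in[1,n-1],$$

and put $z_0=z_n=0$. Stationarity of the Lagrangian means that $x_i=a_i+z_i-z_{i-1}$. Taking differences, we obtain

$$A_Sz(S)=b,\qquad b_i=a_{i+1}-a_i,\qquad A_S=L+\mu^{-1}\operatorname{diag}(\mathbf 1_{i\notin S}),\tag{2}$$

where $L=\operatorname{tridiag}(-1,2,-1)$. We write $H_S=(\mu A_S)^{-1}$.

The set $S$ is called *optimal* if $z_i(S)\le0$ for $i\in S$ and $z_i(S)\ge0$ for $i\notin S$. These are the remaining Karush-Kuhn-Tucker conditions for (1). For an optimal $S$, the vector $z(S)$ solves

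$$F(z):=Lz+\mu^{-1}z_+=b,\tag{3}$$

where $z_+$ is the componentwise positive part. In this notation, the algorithm of [5], started from the empty set, is as follows.

**Algorithm 1.** SPAV
set $S\leftarrow\emptyset$ and solve (2)
**while** $z_i(S)\le0$ for some $i\notin S$ **do**
  add all such $i$ to $S$ and solve (2)
**end while**
return $x(S)$

Each pass through the loop is an iteration and costs $O(n)$ operations. The algorithm is Newton's method for the piecewise linear system (3), cf. [4].

Our lower bound concerns a much wider class. Let $0<\delta<1$. A *$\delta$-method* knows $n$ and $\mu$, and it learns about $a$ only by submitting sets $S$. In return for $S$, it receives a vector $\hat z$ with

$$|\hat z_i-z_i(S)|\le\delta\,|z_i(S)|,\qquad\forall i\in[1,n-1].\tag{4}$$

The sets are arbitrary. They may depend on all earlier answers and on random choices, and there is no limit on memory or computation. The *number of iterations* is the number of sets submitted before the first optimal one. The worst case is taken over the data and over the roundings allowed by (4).

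Since (4) preserves signs, every rule based on which constraints are violated and which multipliers are negative is a $\delta$-method for all $\delta$. This includes SPAV. Some limit on accuracy is necessary, because an exact $z(S)$ reveals $b$.

We use standard properties of Stieltjes matrices [1]. Their inverses are non-negative, decrease entrywise when the diagonal grows, and dominate entrywise the inverses of their principal submatrices. Define $\omega>0$ by $2\cosh\omega=2+1/\mu$, and note that $1/(2\sqrt\mu)\le\omega\le1/\sqrt\mu$.

**Lemma 1** *Let $T=\operatorname{tridiag}(-1,2,-1)+C$ have order $d-1$, where $C$ is diagonal with entries between $0$ and $1/\mu$. Then*

$$d\le\det T\le\min\{3^d,\ d\,e^{d/\sqrt\mu}\},$$

*and, with $m=|i-j|+2$,*

$$m^{-1}e^{-m/\sqrt\mu}\le (T^{-1})_{ij}\le d/4 .$$

**Proof.** The determinant increases with the entries of $C$. For $C=0$, it equals $d$, and $(T^{-1})_{ij}=i(d-j)/d\le d/4$ for $i\le j$. For $C=I/\mu$, it equals $\sinh(d\omega)/\sinh\omega\le d\,e^{d\omega}$. Hadamard's inequality gives the bound $3^d$.

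For $i\le j$, the principal submatrix on $[i,j]$ has order $m-1$, and the corner entry of its inverse is the reciprocal of its determinant. This gives the lower bound on $(T^{-1})_{ij}$. ∎

For any $y$ and $z$, we have $F(z)-F(y)=(L+C)(z-y)$ with $C$ as in the lemma. Hence

$$\|z-y\|_\infty\le\tfrac14n^2\,\|F(z)-F(y)\|_\infty .\tag{5}$$

In particular, the solution $z^*$ of (3) is unique.

Call an index $j$ *wrong* for $S$ if $j\in S$ and $z_j^*>0$, or if $j\notin S$ and $z_j^*<0$. By (2) and (3), component $j$ of $\mu A_S(z(S)-z^*)$ equals $|z_j^*|$ if $j$ is wrong, and it is zero otherwise. Thus

$$z(S)=z^*+\sum_{j\ \mathrm{wrong}}|z_j^*|\,H_Se_j .\tag{6}$$

## 3 Lower bound for active-set methods

In this section, we assume that

$$n\ge10^5,\qquad\mu\ge\max\{n,\ 10/\delta\},\tag{7}$$

and we put $\beta=\delta/10$ and $\gamma=\mu^{-2}e^{-\sqrt n}$. Note that $1/\mu\le\beta$. For any $S$, Lemma 1 shows that $H=H_S$ satisfies

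$$\gamma\le H_{ij}\le1/4,\qquad\forall i,j.\tag{8}$$

Call $i$ and $j$ *close* if $|i-j|+2\le\sqrt n$. For close indexes,

$$H_{ij}\ge\mu^{-2}\qquad\text{and}\qquad H_{ti}\le\mu^2H_{tj},\quad\forall t.\tag{9}$$

The first inequality follows from Lemma 1. For the second, the vector $He_j-(H_{ij}/H_{ii})He_i$ vanishes at $i$, and its image under $A_S$ is non-negative outside $i$. The vector is therefore non-negative, which gives $H_{tj}\ge H_{ti}H_{ij}/H_{ii}\ge\mu^{-2}H_{ti}$.

Choose *sites* $p_1<\dots<p_k$ in $[1,n-1]$ such that consecutive sites are close. Choose positive numbers $h,\tau_1,\dots,\tau_k$ with

$$\tau_1\le\gamma h/\mu,\qquad\tau_{l+1}=\mu^{-3}\tau_l .\tag{10}$$

For $\sigma\in\{-1,1\}^k$, let $u^\sigma$ have the component $\sigma_l\tau_l$ at $p_l$, and $h$ at all other indexes.

The next result says that, if $z^*$ is near $u^\sigma$, a mistake at one site hides the signs at all later sites. It is a quantitative version of the adversary in [3]. The count for randomized methods is the usual one for the LeadingOnes function [7].

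**Lemma 2** *Suppose that, for each $\sigma$, there are data $a^\sigma$ whose solution satisfies $|z_i^*-u_i^\sigma|\le\beta|u_i^\sigma|$ for all $i$. Then, in the worst case over these data, every deterministic $\delta$-method takes at least $k$ iterations, and every randomized one takes at least $k/2$ in expectation.*

**Proof.** Write $u=u^\sigma$. Since $z^*$ has the signs of $u$, a set is optimal exactly when it has no wrong index. Give the site $p_l$ the *level* $l$, and give all other indexes level $0$.

Let $S$ be non-optimal, let $j$ be the least level of a wrong index, and let $J$ be the set of wrong indexes of that level. With $H=H_S$, define

$$s_i=\sum_{t\in J}H_{it}|u_t|,\qquad
\hat z_i=\begin{cases}s_i+u_i,&\text{if the level of }i\text{ is at most }j,\\ s_i,&\text{otherwise.}\end{cases}$$

We will show that $\hat z$ satisfies (4). First, for $l>j$ and all $i$,

$$H_{i,p_l}\tau_l\le\mu^{j-l}s_i,\qquad\tau_l\le\mu^{j-l}s_{p_l}.\tag{11}$$

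For $j=0$, this follows from $s_i\ge\gamma h\ge\mu^l\tau_l$ and (8). For $j\ge1$, we have $s_i=H_{i,p_j}\tau_j$, and repeated use of (9) gives

$$H_{i,p_l}\le\mu^{2(l-j)}H_{i,p_j},\qquad1\le\mu^2H_{p_l,p_{l-1}}\le\mu^{2(l-j)}H_{p_l,p_j}.$$

Multiplying by $\tau_l=\mu^{-3(l-j)}\tau_j$ yields (11).

By (6) and (11),

$$|z_i(S)-z_i^*-s_i|\le\Big(\beta+\frac{1+\beta}{\mu-1}\Big)s_i\le3\beta s_i .$$

If the level of $i$ exceeds $j$, then $|z_i^*|\le2\beta s_i$ by (11), so $|z_i(S)-\hat z_i|\le5\beta\hat z_i$. Otherwise,

$$|z_i(S)-\hat z_i|\le3\beta s_i+\beta|u_i|\le3\beta|\hat z_i| .$$

The last inequality is clear for $u_i>0$. If $u_i<0$, then $j\ge1$, and it follows from $s_i\le\tau_j/4\le|u_i|/4$. In all cases $|z_i(S)-\hat z_i|\le(\delta/2)|\hat z_i|$, which implies (4).

We use this $\hat z$ as the answer. Neither $j$ nor $\hat z$ changes when $\sigma_{j+1},\dots,\sigma_k$ are changed.

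For a deterministic method, choose $\sigma_1,\sigma_2,\dots$ in turn so that $p_l$ is wrong for the $l$th submitted set. This is possible because the first $l-1$ answers depend only on $\sigma_1,\dots,\sigma_{l-1}$. The first $k$ sets are then non-optimal.

For a randomized method, let $\sigma$ be uniformly distributed. We may assume that the method reaches an optimal set almost surely. Fix its random choices and a level $l\ge1$, and pair the vectors $\sigma$ that differ only in component $l$. The two runs of a pair coincide until a set with no wrong index of level below $l$ is submitted. In one of the two runs, the least wrong level of this set is exactly $l$. Thus, with probability at least $1/2$, some iteration has least wrong level $l$. Summing over $l$ shows that the mean number of iterations is at least $k/2$. ∎

It remains to produce the very small numbers $\tau_l$ from small integers. By (3), we need a vector $y$ with prescribed values at the sites such that $F(y)$ is almost integral. The following lemma supplies the values between the sites.

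**Lemma 3** *Let $r\ge1$ be an integer. For any real $v_0$ and $v_1$, there exist $v_2,\dots,v_{2r+1}$ with $0\le v_i<\mu$ such that, setting $v_i=0$ for $i>2r+1$, each of the numbers*

$$(2+1/\mu)v_i-v_{i-1}-v_{i+1},\qquad i\ge1,$$

*is within $\mu^{-r}$ of an integer.*

**Proof.** Let $\mathcal L$ be the operator $\operatorname{tridiag}(-1,2,-1)$ on two-sided sequences, and let $\mathcal A=\mathcal L+\mu^{-1}I$. The sequence

$$g^p=\sum_{s=0}^{r-1}\mu^{-(r-1-s)}(-\mathcal L)^se_p$$

is supported in $[p-r+1,p+r-1]$, and

$$\mathcal Ag^p=\mu^{-r}e_p-(-\mathcal L)^re_p .$$

The last term is integral. By adding an integer multiple of $g^p$ to $v$, we can therefore bring $(\mathcal Av)_p$ within $\mu^{-r}$ of an integer, while all other components of $\mathcal Av$ change by integers.

Define $v_2,\dots,v_{r+1}$ recursively by $(\mathcal Av)_i=0$, $i\in[1,r]$, and let the later terms be zero. Among the components of $\mathcal Av$ with $i\ge1$, only those at $r+1$ and $r+2$ can be non-zero. Correct them with $g^{r+1}$ and $g^{r+2}$, whose supports lie in $[2,2r+1]$. Finally, reduce each $v_i$, $i\ge2$, modulo $\mu$. This changes $\mathcal Av$ by integers, because $\mu\mathcal A$ has integer entries. ∎

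We can now prove the lower bound.

**Theorem 4** *Let (7) hold. In each of the following cases, every deterministic $\delta$-method takes at least $k$ iterations in the worst case, and every randomized one takes at least $k/2$ in expectation.*

*(a) The data are integers with $\|a\|_\infty\le100\mu/\delta$, and $k=\lceil\sqrt n/40\rceil$.*

*(b) The data are integers with $\|a\|_\infty\le\mu^{3k+\sqrt n+3}$, where $k\in[1,n-1]$ is arbitrary.*

**Proof.** For (a), set

$$r=\lfloor\sqrt n/5\rfloor,\qquad p_l=(4r+5)\,l,\qquad h=\mu\lceil20/\delta\rceil,\qquad\tau_l=\gamma\mu^{-3(l-1)}.$$

Then (10) holds, and consecutive sites are close because $4r+7\le\sqrt n$. The segments $[p_l-2r-2,\,p_l+2r+2]$ are disjoint. They lie in $[1,n-1]$ because $(k+1)\sqrt n\le n$.

Fix $\sigma$. We define a vector $v$, equal to zero outside these segments. For each $l$, put $t=\sigma_l\tau_l$ and

$$v_{p_l}=t,\qquad v_{p_l-1}=0,\qquad v_{p_l+1}=\text{the fractional part of }2t+t_+/\mu .$$

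Continue $v$ from $p_l$ to the left and to the right by Lemma 3.

Let $y$ equal $v$ at the sites and $v+h$ elsewhere. Then $y_{p_l}=\sigma_l\tau_l$, and $h\le y_i<h+\mu$ at the other indexes. At a site, $F(y)_i$ is an integer by the choice of $v_{p_l\pm1}$. At any other index, $y_i>0$ and $\mu$ divides $h$, so $F(y)_i$ is within $\mu^{-r}$ of an integer.

Round $F(y)$ to the nearest integer vector $b$. Define $a^\sigma$ by $a_1=0$ and $a_{i+1}=a_i+b_i$. Since $\ln\mu>11.5$ and $\sqrt n>316$, we have

$$3k+2+\sqrt n/\ln\mu\le0.17\sqrt n+5\le r .$$

Hence (5) gives

$$\|z^*-y\|_\infty\le\mu^{2-r}\le e^{-\sqrt n}\mu^{-3k}=\tau_k/\mu\le\beta\tau_k<1 .$$

This is the hypothesis of Lemma 2 at the sites. At the other indexes, $|z_i^*-h|\le\mu+1\le\beta h$. Thus Lemma 2 applies.

To bound the data, sum the first $i$ equations of (3):

$$a_{i+1}=z_1^*+z_i^*-z_{i+1}^*+\mu^{-1}\sum_{j\le i}(z_j^*)_+ .$$

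As $\mu\ge n$, we get $\|a\|_\infty\le4\|z^*\|_\infty\le4.4h\le100\mu/\delta$.

For (b), take $p_l=l$, $\tau_l=\mu^{3(k-l)+1}$ and $h=\mu^{3k+1+\lceil\sqrt n\rceil}$. Then (10) holds. All components of $u^\sigma$ are multiples of $\mu$, so $b=F(u^\sigma)$ is integral and $z^*=u^\sigma$. Lemma 2 applies again, and $\|a\|_\infty\le4h\le\mu^{3k+\sqrt n+3}$. ∎

For SPAV, the hard instance is explicit. If $\sigma=(-1,\dots,-1)$, the signs of the answers in Lemma 2 show that it activates $p_1,\dots,p_k$, one per iteration. Part (b) with $k=n-1$ shows that the iteration bound of [5] is attained exactly by data with $O(n\log\mu)$ bits per observation.

## 4 Complexity of SPAV

We now drop assumption (7). Let $\mu$ be any positive integer, and let $a$ be an integer vector with $\|a\|_\infty\le2^B$, where $B\ge1$. Put $R=3n^2\mu$.

Call a set of indexes *separated* if $z_i^*<0$ on it and any two of the corresponding values $|z_i^*|$ differ by a factor greater than $R$. The construction above used long gaps between its very small components. The next lemma shows that such gaps are unavoidable, so that separated sets are small.

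**Lemma 5** *Every separated set has at most*

$$N=O\Big(\sqrt n+\frac{n/\sqrt\mu+B}{\ln R}\Big)$$

*elements, where the implied constant is absolute.*

**Proof.** Let $\ell=\min\{\sqrt n,\sqrt\mu\ln n\}$, so that $\ell e^{\ell/\sqrt\mu}\le R$. Call an index of the set *tiny* if $|z_i^*|<\frac12(3\mu)^{-\ell}$. We claim that any three tiny indexes $p<q<p'$ satisfy $p'-p>\ell$.

Suppose that $p'-p\le\ell$. Let $S$ be optimal, let $T$ be the principal submatrix of $A_S$ on $[p+1,p'-1]$, and let $b'$ be the corresponding part of $b$. By (2),

$$z_q^*=(T^{-1}b')_q+\alpha z_p^*+\alpha'z_{p'}^*,\qquad\alpha=(T^{-1})_{q,p+1},\quad\alpha'=(T^{-1})_{q,p'-1}.$$

Lemma 1 gives $\alpha,\alpha'\ge1/R$. The inequality $T\mathbf 1\ge e_{p+1}+e_{p'-1}$ gives $\alpha+\alpha'\le1$. Therefore

$$|(T^{-1}b')_q|<(3\mu)^{-\ell}.$$

On the other hand, $\mu T$ and $b'$ are integral. By Cramer's rule, $(T^{-1}b')_q$ is an integer divided by $\det(\mu T)\le(3\mu)^\ell$. It must then be zero.

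Since $z_p^*$ and $z_{p'}^*$ have the same sign, we obtain $M/R\le|z_q^*|\le M$, where $M=\max\{|z_p^*|,|z_{p'}^*|\}$. This contradicts separation and proves the claim.

Consequently, there are at most $2n/\ell+2$ tiny indexes. By (5), $\|z^*\|_\infty\le n^22^B$, so the number of other indexes is at most

$$1+\frac{\ln\big(2(3\mu)^\ell n^22^B\big)}{\ln R}\le2+\ell+\frac B{\ln R}.$$

If $\ell=\sqrt n$, the result follows at once. Otherwise $\ln R=O(\ln n)$, and $n/\ell=O\big(n/(\sqrt\mu\ln R)\big)$. ∎

We next relate the iterations of SPAV to the scales present in $z^*$. Counting Newton steps by the available scales is familiar from fractional combinatorial optimization [10]. The log-determinant potential used below comes from the analysis of quasi-Newton methods [6, 11].

Let $\emptyset=S_0\subset\dots\subset S_K$ be the sets generated by SPAV. Write $z^k=z(S_k)$, $H_k=H_{S_k}$ and $V_k=S_k\setminus S_{k-1}$. Let $P_k$ be the coordinate projector onto $V_k$, and define

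$$f^k=-P_kz^{k-1}\ge0,\qquad\rho_k=\|f^k\|_2,\qquad\theta_k=\|P_kH_kP_k\|_2 .$$

From $H_{k-1}^{-1}=H_k^{-1}+P_k$ and (2), we get

$$z^{k-1}-z^k=H_kf^k\ge0.\tag{12}$$

This is the monotonicity established in [5]. It implies that $z^k\le0$ on $S_k$, and hence that $z^K=z^*$. If $\rho_k=0$, then $z^k=z^{k-1}$ and the algorithm stops. Thus $\rho_k>0$ for $k<K$.

**Lemma 6** *For each $k\in[1,K-1]$, there is an index $i_k\in V_k$ with*

$$\rho_k/n\le-z_{i_k}^*\le n^2\rho_k .\tag{13}$$

*Moreover, for these $k$,*

$$\rho_{k+1}\le\sqrt{\theta_k\theta_{k+1}}\;\rho_k,\qquad\text{and}\qquad\sum_{j=1}^K\ln(1+\theta_j)\le n/\sqrt\mu .\tag{14}$$

**Proof.** Let $i_k$ be the index of a largest component of $f^k$. Since $z^*\le z^{k-1}$, we have $-z_{i_k}^*\ge\rho_k/\sqrt n$.

The vector $H_K^{-1}(z^{k-1}-z^*)$ equals $-z^{k-1}$ on $S_K\setminus S_{k-1}$, and it vanishes elsewhere. It is at most $f^k$, because $z^{k-1}>0$ outside $S_k$. Thus $z^{k-1}-z^*\le H_Kf^k$, and Lemma 1 gives $-z_{i_k}^*\le(1+n^{3/2}/4)\rho_k$. This proves (13).

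On $V_{k+1}$, we have $z^{k-1}>0$, so (12) yields $0\le f^{k+1}\le P_{k+1}H_kP_kf^k$. Also,

$$\|P_{k+1}H_kP_k\|_2\le\|P_{k+1}H_k^{1/2}\|_2\,\|H_k^{1/2}P_k\|_2\le\sqrt{\theta_{k+1}\theta_k},$$

because $H_{k+1}-H_k$ is positive semidefinite. This proves the first part of (14).

For the second part, observe that

$$\frac{\det A_{S_{j-1}}}{\det A_{S_j}}=\det(I+P_jH_jP_j)\ge1+\theta_j .$$

The product of these ratios is $\det A_\emptyset/\det A_{S_K}$, which is at most $e^{n/\sqrt\mu}$ by Lemma 1. ∎

The two lemmas combine into the upper bound.

**Theorem 7** *Let $\mu$ be a positive integer, and let the data in (1) be integers with $\|a\|_\infty\le2^B$, $B\ge1$. Then SPAV terminates after*

$$K=O\big(n/\sqrt\mu+\sqrt n\,\ln(n\mu)+B\big)$$

*iterations. If $\mu\ge n^{1+\eta}$ with $\eta>0$, then*

$$K=O\big(\sqrt n+B/\ln\mu\big),$$

*with a constant depending only on $\eta$.*

**Proof.** Assume that $K\ge2$. Split $[1,K-1]$ into consecutive segments as follows. The first starts at $k_1=1$. After a segment starting at $k_j$, the next one starts at the first $k>k_j$ with $\rho_k<\rho_{k_j}/(n^3R)$, if there is one. By (13), the indexes $i_{k_1},i_{k_2},\dots$ form a separated set. Hence there are at most $N$ segments.

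Let $0<t<1$. Bernoulli's inequality gives $\theta\le t(1+\theta)^{1/t}$ for $\theta\ge0$. With $c_k=\frac12\ln(1+\theta_k)+\frac12\ln(1+\theta_{k+1})$, it follows from (14) that

$$\rho_{k+1}\le t\,e^{c_k/t}\rho_k,\qquad\sum_{k=1}^{K-1}c_k\le n/\sqrt\mu .$$

For a segment $[k_j,k']$, we have $\rho_{k'}\ge\rho_{k_j}/(n^3R)\ge\rho_{k_j}/R^3$. Therefore

$$(k'-k_j)\ln(1/t)\le3\ln R+\frac1t\sum_{k=k_j}^{k'-1}c_k .$$

Summing over the segments, we obtain

$$K-1\le N+\frac{3N\ln R+n/(t\sqrt\mu)}{\ln(1/t)}.\tag{15}$$

The choice $t=1/e$ and Lemma 5 give the first bound.

If $\mu\ge n^{1+\eta}$, take $t=\sqrt{n/\mu}$. Then $n/(t\sqrt\mu)=\sqrt n$ and

$$\ln(1/t)\ge\frac{\eta}{2(1+\eta)}\ln\mu,\qquad\ln\mu\le\ln R\le5\ln\mu .$$

Since $n/\sqrt\mu\le\sqrt n$, the second bound follows from (15) and Lemma 5. ∎

Theorems 4 and 7 now give matching bounds.

**Corollary 8** *Fix $\eta>0$ and $0<\delta<1$. Let $n$ be sufficiently large, let $\mu\ge n^{1+\eta}$ be an integer, and let $B\ge\log_2(100\mu/\delta)$. Over integer data with $\|a\|_\infty\le2^B$, the worst-case number of SPAV iterations and the least worst-case expected number of iterations of a $\delta$-method are both*

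$$\Theta\big(\min\{n,\ \sqrt n+B/\log\mu\}\big).$$

*If also $B=O(\log\mu)$, the worst-case cost of SPAV is $\Theta(n^{3/2})$ arithmetic operations.*

**Proof.** The upper bounds follow from Theorem 7 and $K\le n-1$. For the lower bound, use Theorem 4(a) if $B/\log_2\mu<4\sqrt n$. Otherwise, use Theorem 4(b) with $k=\min\{n-1,\lfloor B/(6\log_2\mu)\rfloor\}$.

On the hard instance of Theorem 4(a), SPAV activates only $k=O(\sqrt n)$ constraints. Even after equal components are pooled into blocks, as in [5], each of its $k$ iterations solves a system of order at least $n-k$. ∎

The term $n/\sqrt\mu$ in Theorem 7 cannot be dropped. For small penalties, a violation spreads only a short distance per iteration, much like the layer-by-layer effect in [9].

**Example 1.** Let $a_1=n^2$ and $a_i=i$ for $i\ge2$. The mean $\bar a$ satisfies $n<\bar a<2n$. For $S=[1,n-1]$, we have $z_i(S)=-\sum_{j>i}(\bar a-a_j)<0$. Hence this is the only optimal set, and (6) gives $z(S)\ge z^*\ge-2n^2\mathbf 1$ for every $S$.

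Suppose that $S\subseteq[1,s]$ with $1\le s<n-1$, and let $T$ be the principal submatrix of $A_S$ on $[s+1,n-1]$. On this segment,

$$z(S)=T^{-1}\mathbf 1+z_s(S)\,T^{-1}e_{s+1}.$$

We have $T\mathbf 1\le3\cdot\mathbf 1$, and the vector $\psi_i=e^{-\omega(i-s)}$ satisfies $T\psi\ge e_{s+1}$. Therefore

$$z_i(S)\ge\tfrac13-2n^2e^{-\omega(i-s)}>0\qquad\text{whenever}\quad i-s>2\sqrt\mu\,\ln(6n^2).$$

It follows that SPAV takes at least $(n-2)/(2\sqrt\mu\ln(6n^2))$ iterations.

Together with Theorems 4(a) and 7, the example determines the exponent for all polynomial penalties. Fix $\alpha\ge0$ and $c>\max\{2,\alpha\}$, and let $\mu=\lceil n^\alpha\rceil$. Over integer data with $\|a\|_\infty\le n^c$, the worst-case number of SPAV iterations is bounded as follows.

| Penalty | Lower bound | Upper bound |
|---|---|---|
| $0\le\alpha<1$ | $\Omega(n^{1-\alpha/2}/\log n)$ | $O(n^{1-\alpha/2})$ |
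| $\alpha=1$ | $\Omega(\sqrt n)$ | $O(\sqrt n\log n)$ |
| $\alpha>1$ | $\Omega(\sqrt n)$ | $O(\sqrt n)$ |

The lower bounds in the last two rows hold for every $\delta$-method with fixed $\delta$.

## 5 Conclusions

For unit weights, a common integer penalty of order $n^2$, and polynomially bounded integer data, the iteration bound of [5] improves from $n-1$ to $O(\sqrt n)$. Once data of size a sufficiently large multiple of $\mu$ are allowed, no rule based on signs or rounded values of slacks and multipliers improves this order. Releasing constraints, jumping between arbitrary active sets and randomizing do not help.

The lower bound concerns exact identification of the active set, and its instances are nearly degenerate. It is therefore consistent with the fast convergence observed in [5]. It does not apply to algorithms that work on the data directly.

Two questions remain open. For $\mu<n$, we have not determined whether another active-set rule does substantially better than SPAV. Our construction also uses data of size proportional to $\mu$, and we do not know whether polynomially many iterations can be forced by binary responses when $\mu$ is of order $n^2$.

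## References

[1] A. Berman and R.J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[2] M.J. Best and N. Chakravarti. Active set algorithms for isotonic regression; a unifying framework. *Mathematical Programming*, 47:425–439, 1990.

[3] M. Borzechowski and S. Weber. On degeneracy in the P-matroid oriented matroid complementarity problem. *arXiv:2302.14585*, 2024.

[4] L. Brugnano and V. Casulli. Iterative solution of piecewise linear systems. *SIAM Journal on Scientific Computing*, 30:463–472, 2008.

[5] O. Burdakov and O. Sysoev. Regularized monotonic regression. *Optimization Online*, 2016. Journal version: A dual active-set algorithm for regularized monotonic regression. *Journal of Optimization Theory and Applications*, 172:929–949, 2017.

[6] R.H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739, 1989.

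[7] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39:525–544, 2006.

[8] B. Gärtner, S. Weber, and J. Widmer. Realizability in Matoušek unique sink orientations: characterization and complexity gap. *Electronic Journal of Combinatorics*, 32(2):P2.7, 2025.

[9] I.P.A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. *arXiv:2607.26622*, 2026.

[10] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, pages 659–669, 1992.

[11] A. Rodomanov and Yu. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *Journal of Optimization Theory and Applications*, 188:744–769, 2021.

[12] I. Schurr and T. Szabó. Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31:627–642, 2004.

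[13] O. Sysoev and O. Burdakov. A smoothed monotonic regression via L2 regularization. *Knowledge and Information Systems*, 59:197–218, 2019.
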